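# Minimax Limits for Autocovariance Estimation in Large Spatio-temporal Autoregressions with Banded, Diagonal and Unstructured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the autocovariance matrices behind generalized Yule–Walker estimation can be learned from $T$ observations on $N$ spatial units. The model is a stable Gaussian spatio-temporal autoregression with well-conditioned innovations. Suppose the coefficient matrices have bandwidth $k$ and the innovation covariance has bandwidth $l$, not both zero. Let $h$ be the smaller of $N$ and $k+l+\min(k,l)\log T$. The minimax risk in the maximal row and column sum norm has exact order $\sqrt{h(h+\log N)/T}$ whenever this quantity is polynomially small in $T$. This gives the sharp Gaussian form of the autocovariance theorem of Reuvers and Wijler (2021) and shows when banding is suboptimal. Under unstructured sparsity the logarithmic loss becomes polynomial, even with two interactions per unit at known positions. For $N$ between $T$ and a power of $T$, we find the exact worst-case exponents in this norm and in the spectral norm. Placing the interactions on a fixed number of diagonals restores the root-$T$ rate up to an exact power of $\log T$.

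*JEL-Codes*: C13, C33, C55

## 1 Introduction

Spatio-temporal autoregressions explain each unit of a panel by the current and past values of other units. Because current values are endogenous, unknown interaction matrices are often estimated from generalized Yule–Walker equations (Dou et al., 2016; Gao et al., 2019). The data then enter through the autocovariance matrices at lags zero and one.

Reuvers and Wijler (2021, Theorem 1) bound the error of banded sample autocovariances in the maximal row and column sum norm. This bound is the stochastic input to their analysis of the SPLASH estimator. For accuracy $\epsilon$ they use a bandwidth of order $l+k\log^2(1/\epsilon)$. Since the model has only $O(k+l)$ parameters per unit, one might expect that a better estimator needs no growing bandwidth, and that a bounded number of interactions per unit always gives the rate $\sqrt{\log N/T}$.

In this paper, we show that both expectations are wrong and determine what is attainable with Gaussian innovations. We make three contributions.

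First, we find the exact minimax order for banded models and for grids of any fixed dimension, provided this order is polynomially small. An effective bandwidth of $k+l+\min(k,l)\log T$ is necessary and sufficient. A logarithm thus survives exactly when spatial interactions and spatially correlated innovations are both allowed.

Second, we determine the risk on every undirected network, up to logarithmic factors, from the sizes of its neighbourhoods.

Third, we separate diagonal from unstructured sparsity by a power of $T$. Take two interactions per unit at known positions, coefficient norms summing to at most $1/2$, and $N=T$. Up to a logarithm, the worst-case risk is $T^{-1/4}$ in the row and column sum norm and $T^{-1/3}$ in the spectral norm. If the interactions lie on two pairs of diagonals, the risks are $\log^2T/\sqrt T$ and $\log T/\sqrt T$.

Two strands of literature are related. The first treats nonparametric classes of covariance or precision matrices that are bandable (Bickel and Levina, 2008; Cai et al., 2010; Cai and Zhou, 2012a; Hu and Negahban, 2017) or approximately sparse (Cai and Zhou, 2012b). Al-Ghattas et al. (2024) obtain logarithmic factors like ours for exponentially decaying kernels. The lower bounds in this strand perturb distant entries freely. They do not apply to our model, whose distant covariances are determined by a few local coefficients. The second strand treats vector autoregressions without a spatial lag. Krampe and Paparoditis (2020) study plug-in autocovariance estimators, and Wang and Tsay (2023) prove lower bounds that quantify the effect of heavy tails.

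Apart from Reuvers and Wijler (2021), the closest work is Guo et al. (2016, Theorem 4). They obtain the upper bound $\log(T/\log N)\sqrt{\log N/T}$ for banding when there is no spatial lag and the bandwidths are fixed. Both papers allow non-Gaussian innovations, and neither gives a lower bound. Our new ingredient is an exact embedding of long-range regression problems into the model with local interactions.

The paper proceeds as follows. Section 2 introduces the model and treats bands and grids. Section 3 treats sparse networks, and Section 4 concludes. All proofs are in the appendices.

### Notation

For a matrix $M$, $\|M\|_2$ is the spectral norm, $\|M\|_F$ the Frobenius norm, and $\|M\|_{\max}$ the largest absolute entry. The largest absolute row or column sum is $\|M\|_\vdash$, so $\|M\|_2\le\|M\|_\vdash$. The symbol $\bullet$ stands for either $2$ or $\vdash$. A prime denotes transposition and $\odot$ the entrywise product. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. Constants depend only on quantities declared fixed. Throughout, $N\ge2$ and $T$ exceeds a threshold depending on those same quantities.

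## 2 The Spatio-temporal Vector Autoregression

We observe $y_1,\dots,y_T\in\mathbb R^N$ from the stationary solution of

$$y_t=Ay_t+By_{t-1}+\epsilon_t,\tag{1}$$

where $A$ has a zero diagonal. Fix $0<\delta<1$ and $K\ge(1-\delta)^{-2}$.

**Assumption 1 (Stability).** $\|A\|_\vdash+\|B\|_\vdash\le\delta$.

**Assumption 2 (Innovations).** The $\epsilon_t$ are independent $\mathcal N(0,\Sigma_\epsilon)$ vectors, with $\|\Sigma_\epsilon\|_\vdash\le K$ and $\lambda_{\min}(\Sigma_\epsilon)\ge1/K$.

Assumption 1 expresses the stability condition of Reuvers and Wijler (2021) through one constant. Assumption 2 is a special case of their conditions on the innovations, so our lower bounds carry over to their wider class of distributions. Our upper bounds use normality.

Let $\Sigma_j=\mathbb E(y_ty_{t-j}')$ and $\hat\Sigma_j=(T-j)^{-1}\sum_{t=j+1}^Ty_ty_{t-j}'$, with $\hat\Sigma_{-j}=\hat\Sigma_j'$. The design matrix of the generalized Yule–Walker equations is $V=[\Sigma_1'\ \ \Sigma_0]$. For a set $\Theta$ of triples $(A,B,\Sigma_\epsilon)$, define

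$$\mathcal R_\bullet(\Theta)=\inf_{\tilde V}\sup_\Theta\mathbb E\|\tilde V-V\|_\bullet .$$

The infimum covers all estimators, including those that use knowledge of $\Theta$. As in Theorem 1 of Reuvers and Wijler (2021), no identification condition is placed on $(A,B)$. The matrix $V$ is always identified.

In this section the units form the grid $\{1,\dots,n\}^d$, with $N=n^d$ and distance $\|i-j\|_\infty$. A matrix has *range* $k$ if it vanishes on pairs at distance greater than $k$. For $d=1$ this is ordinary bandedness. For $d=2$, range one allows horizontal, vertical and diagonal neighbours on an image.

**Assumption 3 (Banded matrices).** $A$ and $B$ have range $k$ and $\Sigma_\epsilon$ has range $l$, where $k,l\ge0$ are integers with $k+l\ge1$.

Let $\Theta_{k,l}$ be the set defined by Assumptions 1–3, and put $\psi(h)=\sqrt{h(h+\log N)/T}$.

**Theorem 1 (Minimax rates on bands and grids).** *Fix $d\ge1$ and $0<\nu<1$. Let*

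$$h=\min\big\{N,\ [\,k+l+\min(k,l)\log T\,]^d\big\}.$$

*If $\psi(h)\le T^{-\nu/2}$, then*

$$\mathcal R_\vdash(\Theta_{k,l})\asymp\sqrt{\frac{h(h+\log N)}T},\qquad \mathcal R_2(\Theta_{k,l})\asymp\sqrt{\frac{h+\log N}T}.$$

The theorem lets $k$, $l$ and $N$ grow with $T$. For fixed $k,l\ge1$ and $\log N\asymp\log T$, the first risk has order $\log T/\sqrt T$ on a line and $\log^2T/\sqrt T$ on a planar grid. If $l=0$ instead, it has order $\sqrt{\log T/T}$ in every dimension.

When $k\le l$, a blockwise form of banding attains both rates. When $l<k$, we estimate the inverse spectral density by a convex program and invert the result. The next result shows that banding cannot replace this second estimator. Let $\hat V_b$ be $[\hat\Sigma_1'\ \ \hat\Sigma_0]$ with all entries at distance greater than $b$ set to zero.

**Proposition 1 (The best that banding can do).** *Fix $d$ and $\nu$ as above, and let $h^*=\min\{N,(l+k\log T)^d\}$. If $\psi(h^*)\le T^{-\nu/2}$, then, over deterministic bandwidths $b$,*

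$$\min_{b}\sup_{\Theta_{k,l}}\mathbb E\|\hat V_b-V\|_\vdash\asymp\psi(h^*).$$

Consequently, when $h^*<N$, optimally tuned banding attains the minimax rate as $T\to\infty$ if and only if $k=O(l)$.

**Remark 1.** A chain explains the logarithm. Let the $u_{it}$ be independent standard normals, and set $y_{0t}=u_{0t}$ and $y_{it}=c_iy_{0t}+u_{it}$ for $i\ge1$. For $i\ge2$,

$$y_{it}=\frac{c_i}{c_{i-1}}y_{i-1,t}+\Big(u_{it}-\frac{c_i}{c_{i-1}}u_{i-1,t}\Big).$$

This is model (1) with $k=l=1$. Each unit has one parameter, but all these parameters appear in the same column of $\Sigma_0$. Stability only forces the $c_i$ to decay geometrically. Hence of order $\log T$ of them can vary separately by $T^{-1/2}$, and their estimation errors add up in that column. The cancellation between the spatial lag and the innovations is of the common-factor type familiar from ARMA models and spatial econometrics (Burridge, 1981).

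## 3 Sparse Interactions

### 3.1 A Given Network

Let $W$ be a known $N\times N$ matrix of zeros and ones.

**Assumption 4 (Network sparsity).** $A$ and $B$ vanish wherever $W$ does, and $\Sigma_\epsilon$ vanishes wherever $(I+W)(I+W)'$ does.

The restriction on $\Sigma_\epsilon$ is the pattern of a first-order spatial moving average on the same network. Let $\Theta(W)$ be the set defined by Assumptions 1, 2 and 4. For symmetric $W$, let $m_W(r)$ be the largest number of other units within $r$ steps of a single unit.

**Theorem 2 (Undirected networks).** *Let $W$ be symmetric and not diagonal, and let $\log N\le T$. Define*

$$\rho=\max_{r\ge1}\min\Big\{\delta^r,\frac{m_W(r)}{\sqrt T}\Big\}.$$

*Then*

$$\frac{\rho}{32}\le\mathcal R_\vdash(\Theta(W))\lesssim\big(\log T+\sqrt{\log N}\big)\rho .$$

The constants do not depend on $W$, and no bound on the degrees is needed. The risk is governed by neighbourhoods of radius up to order $\log T$. If $m_W(r)\lesssim r^d$, then $\rho\lesssim(\log T)^d/\sqrt T$. If neighbourhoods grow exponentially up to that radius, the loss relative to $T^{-1/2}$ is a power of $T$.

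### 3.2 Diagonal versus Unstructured Sparsity

Let $\mathcal W_s$ contain all $W$, symmetric or not, with at most $s$ ones in each row and column. Let $\mathcal W_s^{\rm diag}$ contain those $W\in\mathcal W_s$ whose off-diagonal ones lie on at most $s$ pairs of diagonals $|i-j|=\Delta_1,\dots,\Delta_s$. Such pairs are the groups penalized by SPLASH. Their positions are arbitrary. Define

$$\gamma_\vdash=\frac{\log(1/\delta)}{\log(s^2/\delta^2)},\qquad\gamma_2=\frac{\log(1/\delta)}{\log(s/\delta^2)} .$$

For $s\ge2$ we have $\gamma_\vdash<\gamma_2<1/2$.

**Theorem 3 (The value of diagonal structure).** *Fix an integer $s\ge2$ and $a\ge1$, and let $T\le N\le T^a$.*

*(a) For both norms,*

$$T^{-\gamma_\bullet}\lesssim\max_{W\in\mathcal W_s}\mathcal R_\bullet(\Theta(W))\lesssim T^{-\gamma_\bullet}\log T .$$

*(b) Under diagonal sparsity,*

$$\max_{W\in\mathcal W_s^{\rm diag}}\mathcal R_\vdash(\Theta(W))\asymp\frac{(\log T)^s}{\sqrt T},\qquad \max_{W\in\mathcal W_s^{\rm diag}}\mathcal R_2(\Theta(W))\asymp\frac{(\log T)^{s/2}}{\sqrt T}.$$

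*(c) Let $W\in\mathcal W_s$. On the subset of $\Theta(W)$ where $A=0$, both risks are $\lesssim\sqrt{\log T/T}$. The same holds on the subset where $\Sigma_\epsilon$ is diagonal.*

The slow rates in (a) are not a cost of variable selection, because $W$ is known. By (c), neither a spatial lag nor correlated innovations causes them alone. The exponents can be small: $s=4$ and $\delta=0.8$ give $\gamma_\vdash\approx0.069$ and $\gamma_2\approx0.122$.

**Remark 2.** The examples for (a) involve only $o(N)$ interacting units. Listing these first makes all bandwidths smaller than $\lfloor N/4\rfloor$. The examples therefore satisfy Assumptions 1–3 of Reuvers and Wijler (2021).

**Remark 3.** Reuvers and Wijler (2021) find numerical gains from diagonal structure, although their bounds for the coefficients show no gain in rate (their Remark 2). Parts (a) and (b) establish a polynomial gain for the autocovariances.

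### 3.3 Forecasting

The optimal one-step forecast is $Cy_T$, where $C=(I-A)^{-1}B$. For an estimator $\tilde C$, the norm $\|\tilde C-C\|_2$ is the largest error in the predicted response to a state of unit length. This loss has the same slow exponent.

**Corollary 1.** *Under the conditions of Theorem 3,*

$$\frac{T^{-\gamma_2}}{\log T}\lesssim\max_{W\in\mathcal W_s}\inf_{\tilde C}\sup_{\Theta(W)}\mathbb E\|\tilde C-C\|_2\lesssim T^{-\gamma_2}\log T .$$

## 4 Conclusion

In the Gaussian model, the squared logarithm in the bandwidth of Reuvers and Wijler (2021) can be reduced to a single logarithm with coefficient $\min(k,l)$, and no estimator does better. On general sparse networks the same mechanism costs a power of $T$, which diagonal structure avoids. We have not closed the logarithmic gaps in Theorem 2, Theorem 3(a) and Corollary 1. Adaptation to unknown structure and sharp rates for heavy-tailed innovations are also left open.

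## Appendix A Lemmas

For a matrix Laurent series $M(z)=\sum_{j\in\mathbb Z}M_jz^j$, put $M^*(z)=M(1/z)'$ and $\|M\|_\bullet=\sum_j\|M_j\|_\bullet$. These norms are complete and submultiplicative. Let $\Phi=A+Bz$, so $\|\Phi\|_\vdash=\|\Phi^*\|_\vdash\le\delta$. The moving average representation of (1) gives

$$\Gamma:=\sum_j\Sigma_jz^j=(I-\Phi)^{-1}\Sigma_\epsilon(I-\Phi^*)^{-1}=\sum_{p,q\ge0}\Phi^p\Sigma_\epsilon(\Phi^*)^q .\tag{2}$$

Hence $\|\Gamma\|_\vdash\le K_0:=K/(1-\delta)^2$. The inverse

$$G:=\Gamma^{-1}=(I-\Phi^*)\Sigma_\epsilon^{-1}(I-\Phi)\tag{3}$$

has nonzero coefficients only at lags $-1,0,1$. Let $\Gamma^{(r)}$ be the part of the last sum in (2) with $p+q\le r$.

**Lemma 1 (Bias).** *Let $r\ge-2$. Suppose $M$ has entries in $[0,1]$ and equals one wherever some coefficient of $\Gamma^{(r)}$ is nonzero. Then $\|M\odot\Sigma_j-\Sigma_j\|_\vdash\lesssim(r+3)\delta^r$.*

*Proof.* In absolute value, each entry of $M\odot\Sigma_j-\Sigma_j$ is at most the corresponding entry of $(\Gamma-\Gamma^{(r)})_j$. Moreover, $\|\Gamma-\Gamma^{(r)}\|_\vdash\le K\sum_{u>r}(u+1)\delta^u$. ∎

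We use two standard inequalities. For $J$ standard Gaussian matrices $X_i$ of size at most $p\times q$, not necessarily independent,

$$\mathbb E\max_i\|X_i\|_2\le\sqrt p+\sqrt q+\sqrt{2\log J}.\tag{4}$$

This combines Gordon's bound with Gaussian concentration (Davidson and Szarek, 2001). For fixed $N\times N$ matrices $M_i$ and independent standard normals $g_i$, Theorem 4.1.1 of Tropp (2015) states

$$\mathbb E\Big\|\sum_ig_iM_i\Big\|_2\le\sqrt{2v\log(2N)},\qquad v=\max\Big\{\Big\|\sum_iM_iM_i'\Big\|_2,\Big\|\sum_iM_i'M_i\Big\|_2\Big\}.\tag{5}$$

**Lemma 2 (Sampling error).** *Let $Z=\hat\Sigma_j-\Sigma_j$ with $|j|\le3$. Suppose $1\le m\le T$ and $\log N\le T$.*

*(a) For any family of at most $N^2$ pairs $(S_1,S_2)$ of index sets of size at most $m$, the corresponding submatrices satisfy $\mathbb E\max\|Z_{S_1S_2}\|_2\lesssim\sqrt{(m+\log N)/T}$.*

*(b) If $M$ is a zero-one matrix with at most $m$ ones in each row and column, then $\mathbb E\|M\odot Z\|_\vdash\lesssim\psi(m)$ and $\mathbb E\|M\odot Z\|_2\lesssim\sqrt{m\log N/T}$.*

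*Proof.* We may take $j\ge0$. We start with Gaussian decoupling, as Levina and Vershynin (2012) do for independent data. Let $Y$ stack the sample and let $Y^\circ$ be an independent copy. Write $\hat\Sigma_j=\beta(Y,Y)$, where $\beta(Y,Y^\circ)=(T-j)^{-1}\sum_ty_t(y^\circ_{t-j})'$. The vectors $Y_\pm=(Y\pm Y^\circ)/\sqrt2$ are independent copies of $Y$, and

$$\beta(Y,Y)-\beta(Y^\circ,Y^\circ)=\beta(Y_+,Y_-)+\beta(Y_-,Y_+).$$

By Jensen's inequality, $\mathbb E\phi(Z)\le2\mathbb E\phi(\beta(Y,Y^\circ))$ for every seminorm $\phi$.

The covariance of $Y$ has absolute row sums at most $K_0$. We can therefore add independent centred Gaussian vectors to $Y$ and $Y^\circ$ so that both have covariance $K_0I$. Jensen's inequality again gives

$$\mathbb E\phi(Z)\le\frac{2K_0}{T-j}\,\mathbb E\phi(UX'),\tag{6}$$

where $U$ and $X$ are independent standard Gaussian $N\times(T-j)$ matrices.

(a) Let $U_{S_1}$ and $X_{S_2}$ contain the indicated rows. Let the columns of $P$ be an orthonormal basis of the row space of $X_{S_2}$. Then $\|U_{S_1}X_{S_2}'\|_2\le\|U_{S_1}P\|_2\|X_{S_2}\|_2$. Given $X$, the matrix $U_{S_1}P$ is standard Gaussian of size at most $m\times m$. Applying (4) first to $U$ and then to $X$ bounds the expected maximum by a constant times $\sqrt{(m+\log N)T}$. Now use (6).

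(b) The first bound follows from Cauchy–Schwarz and (a), applied to the $2N$ masked rows and columns. For the second, let $D_i$ be the diagonal matrix formed from row $i$ of $M$, let $x_t$ be column $t$ of $X$, and let $e_i$ be the $i$th unit vector. Then

$$M\odot UX'=\sum_{i,t}U_{it}\,e_i(D_ix_t)'.$$

Given $X$, the two variance matrices in (5) are $\operatorname{diag}(\|D_iX\|_F^2)$ and $\sum_iD_iXX'D_i$. Both have norm at most $m\max_i\|D_iX\|_2^2$, since $\operatorname{rank}D_i\le m$ and $\sum_iD_i\preceq mI$. By (4), $\mathbb E\max_i\|D_iX\|_2\lesssim\sqrt T$. Combine (5) and (6). ∎

The next lemma generalizes Remark 1. Let $O$ be a set of units, called sources. Let $F$ have a zero diagonal, zero rows in $O$, and $\|F\|_\vdash\le\delta$. Split $F=F_0+F_1$, where $F_0$ retains the columns in $O$ and $F_1$ the others. Define

$$L=(I-F_1)^{-1}F_0,\qquad\Sigma_\epsilon=(I-F_1)(I-F_1)'.\tag{7}$$

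**Lemma 3 (Cancellation).** *The matrix $\Sigma_\epsilon$ in (7) satisfies Assumption 2. With independent $u_t\sim\mathcal N(0,I)$, model (1) has the following solutions.*

*(i) If $(A,B)=(F,0)$, then $y_t=u_t+Lu_t$, and $L$ agrees with $\Sigma_0$ on the block $O^c\times O$.*

*(ii) If $(A,B)=(F_1,F_0)$, then $y_t=u_t+Lu_{t-1}$ and $C=L$.*

*In each case, the Kullback–Leibler divergence between samples with the same sources and matrices $L$ and $L^\circ$ is at most $T\|L-L^\circ\|_F^2/2$. If $F$ vanishes wherever $W$ does, Assumption 4 holds.*

*Proof.* We have $\lambda_{\min}(\Sigma_\epsilon)\ge(1-\delta)^2\ge1/K$ and $\|\Sigma_\epsilon\|_\vdash\le(1+\delta)^2\le K$. By (7) and the identity $L=F_0+F_1L$, the matrix $L$ is supported on $O^c\times O$. Hence $F_0L=0$.

Put $\epsilon_t=(I-F_1)u_t$. Case (i) follows from $(I-F)(I+L)=I-F_1$ and $\Sigma_0=(I+L)(I+L)'$. Case (ii) follows from

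$$(I-F_1)(u_t+Lu_{t-1})-F_0(u_{t-1}+Lu_{t-2})=\epsilon_t .$$

The source series are standard white noise for every $L$. Given their values at times $0,\dots,T$, the other observations form a Gaussian regression with coefficient $L$ and identity error covariance. Revealing the sources at time $0$ cannot decrease the divergence, which gives the bound. The support statement follows from (7). ∎

We use Assouad's lemma in the following form (Yu, 1997). Suppose laws are indexed by $\xi\in\{0,1\}^m$, and laws differing in one coordinate have divergence at most $1/2$. Then every estimator $\tilde\xi\in\mathbb R^m$ satisfies

$$\max_\xi\mathbb E_\xi\|\tilde\xi-\xi\|_1\ge m/4.\tag{8}$$

Indeed, such a pair has total variation distance at most $1/2$ by Pinsker's inequality. Its two risks for that coordinate thus sum to at least $1/2$, and averaging gives (8).

**Lemma 4 (Forests).** *Take $J$ disjoint rooted trees on the units, each with $m\ge1$ non-root vertices and depth at most $r$. Let $O$ be the set of roots. Suppose $\Theta$ generates the law in Lemma 3(i) for every $F$ supported on (child, parent) pairs with $\|F\|_\vdash\le\delta$. Then*

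$$\min\big\{\mathcal R_\vdash(\Theta),\sqrt m\,\mathcal R_2(\Theta)\big\}\ge\frac1{32}\min\Big\{\delta^r,\sqrt{\frac{m(m+\log J)}T}\Big\}.$$

*Proof.* For a non-root vertex $v$, let $|v|$ be its depth, $p(v)$ its parent, and $n_v$ the size of its subtree, including $v$. Put $w=\delta^r/(2m)$. For arbitrary $x_v\in[0,w]$, set $c_o=1$ at each root $o$ and define

$$c_v=\delta^{|v|}\frac{2n_v-1}{2m}+x_v,\qquad F_{v,p(v)}=\frac{c_v}{c_{p(v)}} .$$

Then $c_v\le\delta^{|v|}n_v/m$. The values at the children of a non-root vertex $v$ sum to at most $\delta^{|v|+1}(n_v-1)/m\le\delta c_v$. Those at the children of a root sum to at most $\delta$. Each row of $F$ has at most one nonzero entry, so $\|F\|_\vdash\le\delta$.

Products along paths telescope, so $L_{vo}=c_v$ when $o$ is the root above $v$. All other entries of $L$ vanish. We can therefore perturb single columns of $\Sigma_0$ freely, as Cai and Zhou (2012a) do in a nonparametric class. Any $\tilde V$ yields estimates $\tilde x_v$ for which

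$$\ell:=\max_{j\le J}\sum_{v\in\text{tree }j}|\tilde x_v-x_v|\le\min\big\{\|\tilde V-V\|_\vdash,\sqrt m\,\|\tilde V-V\|_2\big\}.$$

First let $x_v\in\{0,\tau\}$ on one tree and $x_v=0$ elsewhere, with $\tau=\min(w,T^{-1/2})$. Lemma 3 and (8) give

$$\sup\mathbb E\ell\ge m\tau/4\ge\tfrac18\min\{\delta^r,m/\sqrt T\}.$$

This proves the lemma if $J<16$, because then $\sqrt{m(m+\log J)}\le2m$.

If $J\ge16$, let hypothesis $j$ have $x_v=\tau$ on tree $j$ and zero elsewhere, now with $\tau=\min\{w,\sqrt{\log J/(mT)}\}$. Each hypothesis has divergence at most $\frac12\log J$ from the law with $x=0$. By Fano's inequality (Yu, 1997), every test has average error probability at least $1-(\frac12\log J+\log2)/\log J\ge1/4$. The hypotheses are $m\tau$ apart in the norm defining $\ell$, so

$$\sup\mathbb E\ell\ge m\tau/8\ge\tfrac1{16}\min\{\delta^r,\sqrt{m\log J/T}\}.$$

The larger of the two bounds gives the claim. ∎

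## Appendix B Proofs of Main Results

### Proof of Theorem 1

Write $\kappa=\min(k,l)$.

*Lower bound.* Let $r=\lfloor\nu\log T/(2\log(1/\delta))\rfloor$, so $\delta^r\ge T^{-\nu/2}\ge\psi(h)$. Put $b=\min\{n-1,\max(k,l,\kappa r)\}$. The grid contains $J=\lfloor n/(b+1)\rfloor^d$ disjoint translates of $\{0,\dots,b\}^d$. We build a tree on each, rooted at the corner $0$. Then $m=(b+1)^d-1\asymp h$. Since $N\le2^d(m+1)J$, also $m+\log J\asymp h+\log N$. Lemma 4 gives both lower bounds once its hypothesis is checked. At least one of the following cases applies.

1. If $b\le k$, attach every vertex to the root. Then $F_1=0$ and $(F,0,I)\in\Theta_{k,l}$.
2. If $b\le l$, use the same trees. The law $y_t=(I+F)u_t$ is also generated by $(0,0,(I+F)(I+F)')\in\Theta_{k,l}$.
3. If $b\le\kappa r$, give $v\ne0$ the parent with coordinates $\max(v_i-\kappa,0)$. The depth is at most $r$, and $v-p(v)\in\{0,\dots,\kappa\}^d$. Each vertex is thus within distance $\kappa$ of its parent and its siblings. Hence $F$ and $(I-F_1)(I-F_1)'$ both have range $\kappa$.

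*Upper bound.* Now let $r=\lceil c_1\log T\rceil$ for a sufficiently large constant $c_1$. Put $R=\min\{n,2k+l+\kappa r\}$, so $R^d\asymp h$. Cut each axis into consecutive intervals of length $R$, the last possibly shorter. This partitions the grid into cells. Two cells are adjacent if their interval indices differ by at most one on every axis.

Let $\langle M\rangle$ be the largest spectral norm of a block of $M$ indexed by two cells. Set $w_2=1$ and $w_\vdash=\sqrt h$. Suppose $H$ vanishes on non-adjacent pairs of cells, as it does if it has range $R$. Summing over at most $3^d$ adjacent cells gives

$$\|H\|_\bullet\lesssim w_\bullet\langle H\rangle,\qquad\max\{\langle HM\rangle,\langle MH\rangle\}\le3^d\|H\|_2\langle M\rangle.\tag{9}$$

Let $\eta=T^{-1}+\max_{|j|\le3}\langle\hat\Sigma_j-\Sigma_j\rangle$. By Lemma 2(a), $\mathbb E\eta\lesssim\sqrt{(h+\log N)/T}$. It suffices to construct an estimator with error $\lesssim w_\bullet\eta$.

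*Case $k\le l$.* The coefficients of $\Gamma^{(r)}$ have range $l+kr$, and hence range $R$. Retain the adjacent blocks of $\hat\Sigma_0$ and $\hat\Sigma_1$, and set the rest to zero. Lemma 1 bounds the bias by a constant times $1/T$, and (9) bounds the sampling error.

*Case $l<k$.* We approximate $\Sigma_\epsilon^{-1}$ by a polynomial in $\Sigma_\epsilon$, following Demko et al. (1984). Let $\Xi=I-\Sigma_\epsilon/K$, so $0\preceq\Xi\preceq(1-K^{-2})I$. Define $G^{(r)}$ by replacing $\Sigma_\epsilon^{-1}$ in (3) with $K^{-1}\sum_{u=0}^r\Xi^u$. Its coefficients have range $R$, and $\|G^{(r)}\|_2\le4K$.

A row of $\Xi^u$ has at most $\min(n,2ul+1)^d\le(2u+1)^dh$ nonzero entries. Thus $\|\Xi^u\|_\vdash\le(2u+1)^{d/2}\sqrt h\,(1-K^{-2})^u$. Summing over $u>r$ gives

$$\|G-G^{(r)}\|_\bullet\lesssim w_\bullet/T.\tag{10}$$

Let $\mathcal H$ contain all $H=H_{-1}z^{-1}+H_0+H_1z$ with coefficients of range $R$ and $\|H\|_2\le4K$. Put $\hat\Gamma=\sum_{|j|\le3}\hat\Sigma_jz^j$. In the spirit of Cai et al. (2011), let $\hat H$ minimize the convex function

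$$\hat{\mathcal L}(H)=\max_{|j|\le2}\big\langle(H\hat\Gamma-I)_j\big\rangle$$

over $\mathcal H$. Define $\mathcal L$ in the same way with $\Gamma$ in place of $\hat\Gamma$. Only lags up to three enter, so (9) gives $|\hat{\mathcal L}-\mathcal L|\lesssim\eta$ on $\mathcal H$. We have $G^{(r)}\in\mathcal H$, and $\mathcal L(G^{(r)})\lesssim1/T$ by (10). Therefore $\mathcal L(\hat H)\lesssim\eta$.

Next use the identity

$$\hat H-G^{(r)}=(\hat H\Gamma-I)G^{(r)}+\hat H\Gamma(G-G^{(r)}).$$

The left side has only lags $|j|\le1$. At those lags, the first term on the right involves only lags up to two of $\hat H\Gamma-I$. The second term has spectral norm $\lesssim1/T$. Hence $\langle(\hat H-G^{(r)})_j\rangle\lesssim\eta$. By (9) and (10),

$$e:=\|\hat H-G\|_\bullet\lesssim w_\bullet\eta .$$

Set $\tilde\Gamma=\hat H^{-1}$ if this inverse exists with $\|\hat H^{-1}\|_\bullet\le2K_0$, and set $\tilde\Gamma=0$ otherwise. If $e\le1/(2K_0)$, a Neumann series shows that the first alternative holds and $\|\tilde\Gamma-\Gamma\|_\bullet\le2K_0^2e$. If $e>1/(2K_0)$, then $\|\tilde\Gamma-\Gamma\|_\bullet\le3K_0\le6K_0^2e$. Thus $\tilde V=[\tilde\Gamma_1'\ \ \tilde\Gamma_0]$ has the required error. ∎

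### Proof of Proposition 1

For the upper bound, take $b=l+k\lceil c_1\log T\rceil$ and apply Lemmas 1 and 2(b).

For the lower bound, let $r=\lfloor\nu\log T/(2\log(1/\delta))\rfloor$ and $b_0=\min\{n-1,\max(l,kr)\}$.

Suppose $b<b_0$, and choose two units at distance $b+1$ along an axis. If $b+1\le l$, take $A=B=0$ and let $\Sigma_\epsilon$ be the identity with covariance $\delta$ added between these units. Otherwise $b+1\le kr$. In that case, join the units in $A$ by a directed path of at most $r$ steps, each of length at most $k$ and weight $\delta$, and take $B=0$ and $\Sigma_\epsilon=I$. In both cases their covariance is at least $\delta^r\ge\psi(h^*)$, and $\hat V_b$ estimates it by zero.

Suppose $b\ge b_0$, and let $y_t$ be standard white noise. Use the $J$ cubes from the preceding proof with side $b_0+1$. Then $m\asymp h^*$ and $m+\log J\asymp h^*+\log N$. For a non-root vertex $v$ with root $o$, banding retains

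$$(\hat\Sigma_0)_{vo}=T^{-1}\Big(\sum_ty_{ot}^2\Big)^{1/2}g_v .$$

The $g_v$ are independent standard normals, independent of the root series. Jensen's inequality over the root series gives

$$\mathbb E\|\hat V_b-V\|_\vdash\gtrsim\frac1{\sqrt T}\,\mathbb E\max_{j\le J}\sum_{v\in\text{cube }j}|g_v|\gtrsim\frac{\max\{m,\sqrt{m\log J}\}}{\sqrt T}\asymp\psi(h^*).$$

The second inequality uses one cube for the term $m$, and the maximum of the $J$ independent signed sums for the other term. ∎

### Proof of Theorem 2

For each $r$, take a shortest-path tree on a largest ball of radius $r$. Lemmas 3 and 4 with $J=1$ give the lower bound.

Let $r_*$ be the largest $r\ge0$ with $m_W(r)\le\delta^r\sqrt T$. Since $m_W(1)\ge1$, we have $r_*\lesssim\log T$ and $\rho\ge T^{-1/2}$. The definition of $r_*$ also gives $m_W(r_*)/\sqrt T\le\rho$ and $\delta^{r_*+1}\le\rho$.

Retain the sample autocovariances of pairs within $r_*$ steps. These pairs cover the support of $\Gamma^{(r_*-2)}$, so Lemma 1 bounds the bias by a constant times $\rho\log T$. Lemma 2(b), with $m=m_W(r_*)+1\le2\rho\sqrt T$, bounds the sampling error by a constant times $\rho\sqrt{\log N}$. ∎

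### Proof of Theorem 3

**(a)** Define

$$r_\vdash=\Big\lceil\frac{\log T}{\log(s^2/\delta^2)}\Big\rceil,\qquad r_2=\Big\lceil\frac{\log T}{\log(s/\delta^2)}\Big\rceil .$$

Then

$$\frac{s^{r_\vdash}}{\sqrt T}\asymp\delta^{r_\vdash}\asymp T^{-\gamma_\vdash},\qquad\sqrt{\frac{s^{r_2}}T}\asymp\delta^{r_2}\asymp T^{-\gamma_2}.\tag{11}$$

*Upper bounds.* Let $r=r_\bullet$, and retain the sample autocovariances on the support of $\sum_{p+q\le r+2}W^p(W')^q$. This set covers the support of $\Gamma^{(r)}$. It has at most $m=\sum_{u=0}^{r+2}(u+1)s^u\asymp rs^r$ entries in each row and column, and $\log N\le m\le T$. Lemma 1, Lemma 2(b) and (11) bound both the bias and the sampling error by a constant times $T^{-\gamma_\bullet}\log T$.

*Lower bound for $\|\cdot\|_\vdash$.* Let $W$ mark the (child, parent) pairs of a complete $s$-ary tree of depth $r_\vdash$. By (11), the tree has $o(T)$ vertices and so fits among the units. Apply Lemma 4 with $m\ge s^{r_\vdash}$.

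*Lower bound for $\|\cdot\|_2$.* Here we use many sources at once, linked by a butterfly network. Let $r=r_2$, and label $(r+1)s^r=o(T)$ units by $(j,v)$, with layer $0\le j\le r$ and word $v\in\{1,\dots,s\}^r$. Set $W_{(j,v),(j-1,w)}=1$ when $v$ and $w$ agree outside position $j$. All other entries are zero, so $W\in\mathcal W_s$.

The sources form layer $0$. For $\xi\in\{0,1\}^{s^r}$, let $F$ be $(\delta/s)W$ with row $(r,v)$ multiplied by $\xi_v$. Use Lemma 3(i). Exactly one path in $W$ leads from $(0,w)$ to $(r,v)$: at step $j$, it replaces the $j$th letter of $w$ by that of $v$. Therefore

$$L_{(r,v),(0,w)}=\xi_v(\delta/s)^r\quad\text{for all }w,$$

and the other rows of $L$ do not depend on $\xi$. Changing one $\xi_v$ gives divergence at most $\frac T2s^r(\delta/s)^{2r}\le\frac12$.

Let $x$ equal $s^{-r/2}$ on the sources and zero elsewhere. Then $\|x\|_2=1$ and $(Lx)_{(r,v)}=\xi_v\delta^rs^{-r/2}$. Read an estimator $\tilde L$ from the corresponding block of $\tilde V$, and put $\tilde\xi_v=\delta^{-r}s^{r/2}(\tilde Lx)_{(r,v)}$. Then

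$$\|\tilde V-V\|_2\ge\delta^rs^{-r/2}\|\tilde\xi-\xi\|_2\ge\delta^rs^{-r}\|\tilde\xi-\xi\|_1 .$$

By (8), the risk is at least $\delta^r/4\asymp T^{-\gamma_2}$.

**(b)** *Lower bounds.* Let $r=\lfloor\log T/(4\log(1/\delta))\rfloor$ and $b=\lfloor r/s\rfloor$. Label the first $b^s$ units $0,\dots,b^s-1$. The parent of $v\ge1$ is obtained by lowering its last nonzero base-$b$ digit by one. Each vertex has at most $s$ children, and all offsets belong to $\{1,b,\dots,b^{s-1}\}$. The resulting $W$ lies in $\mathcal W_s^{\rm diag}$. The tree has depth at most $r$ and $m\asymp(\log T)^s$. Since $\delta^r\ge T^{-1/4}\ge m/\sqrt T$, Lemma 4 gives both bounds.

*Upper bounds.* Let $r=\lceil c_1\log T\rceil$ and

$$S=\Big\{\sum_{g=1}^sn_g\Delta_g:\ n_g\in\mathbb Z,\ |n_g|\le r+2\Big\}.$$

The coefficients of $\Gamma^{(r)}$ vanish unless $i-j\in S$, and $|S|\lesssim(\log T)^s$. Lemmas 1 and 2(b) give the bound for $\|\cdot\|_\vdash$.

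For the spectral norm we average blocks, as in the taper of Cai et al. (2010). Estimate $\Sigma_0$ and $\Sigma_1$ by $M\odot\hat\Sigma_0$ and $M\odot\hat\Sigma_1$, where

$$M_{ij}=\frac1{|S|}\sum_{x\in\mathbb Z}\mathbf 1\{i\in x+S\}\,\mathbf 1\{j\in x+S+S\}.$$

The entries lie in $[0,1]$ and equal one when $i-j\in S$, so Lemma 1 applies. For any matrix $Z$ and unit vectors $u,v$, Cauchy–Schwarz gives

$$|u'(M\odot Z)v|\le\frac1{|S|}\sum_x\|Z_{x+S,\,x+S+S}\|_2\|u_{x+S}\|_2\|v_{x+S+S}\|_2\le\sqrt{\frac{|S+S|}{|S|}}\ \max_x\|Z_{x+S,\,x+S+S}\|_2 .$$

Here all index sets are intersected with $\{1,\dots,N\}$. The set $S+S$ is covered by $2^s$ translates of $S$, so $|S+S|\le2^s|S|$. At most $N|S|\le N^2$ blocks are nonempty. Lemma 2(a) completes the bound.

**(c)** Within the relevant compact subset of $\Theta(W)$, choose a parameter whose autocovariances minimize $\max_{|j|\le3}\|\Sigma_j^\circ-\hat\Sigma_j\|_{\max}$. Quantities at this parameter carry the superscript $\circ$. Put $\eta=\max_{|j|\le3}\|\Sigma_j^\circ-\Sigma_j\|_{\max}$. The triangle inequality and Lemma 2(a) give $\mathbb E\eta\lesssim\sqrt{\log N/T}$. It suffices to show $\|\Gamma^\circ-\Gamma\|_\vdash\lesssim\eta$. We use $\|PMQ\|_{\max}\le\|P\|_\vdash\|M\|_{\max}\|Q\|_\vdash$.

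If $\Sigma_\epsilon$ is diagonal, then $\|G\|_\vdash,\|G^\circ\|_\vdash\le4K$. In the identity $G^\circ-G=G^\circ(\Gamma-\Gamma^\circ)G$, lags $|j|\le1$ involve only lags up to three of the middle factor. Every entry of $G^\circ-G$ is therefore $\lesssim\eta$. Its three coefficients vanish wherever $(I+W)'(I+W)$ does, which leaves at most $(s+1)^2$ entries in each row and column. Hence $\|G^\circ-G\|_\vdash\lesssim\eta$. Now use $\Gamma-\Gamma^\circ=\Gamma^\circ(G^\circ-G)\Gamma$.

If $A=0$, the entries of

$$(B^\circ-B)\Sigma_0=B^\circ(\Sigma_0-\Sigma_0^\circ)+\Sigma_1^\circ-\Sigma_1$$

are at most $2\eta$ in absolute value. Each row $v'$ of $B^\circ-B$ has at most $s$ nonzero entries, and $\Sigma_0\succeq I/K$. Thus $\|v\|_2^2/K\le v'\Sigma_0v\le2\eta\sqrt s\,\|v\|_2$. The columns also have at most $s$ nonzero entries, so $\|B^\circ-B\|_\vdash\lesssim\eta$. The identity $\Sigma_\epsilon=\Sigma_0-B\Sigma_0B'$ then gives $\|\Sigma_\epsilon^\circ-\Sigma_\epsilon\|_{\max}\lesssim\eta$. By sparsity, the same bound holds in $\|\cdot\|_\vdash$. Substitution in (2) finishes the proof. ∎

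### Proof of Corollary 1

For the lower bound, use the butterfly from Theorem 3(a). Multiply $F_0$ by $1/r$ and $F_1$ by $1-1/r$, so that $\|F_0\|_\vdash+\|F_1\|_\vdash\le\delta$. Lemma 3(ii) gives models in $\Theta(W)$ with $C=L$. The last layer of $L$ is multiplied by $r^{-1}(1-1/r)^{r-1}$, which lies between $1/(3r)$ and $1$. The same application of (8) gives a risk of at least $\delta^r/(12r)$.

For the upper bound, note that $\Sigma_1=C\Sigma_0$, $\|C\|_2\le1$, and

$$\Sigma_0\succeq(I-A)^{-1}\Sigma_\epsilon(I-A')^{-1}\succeq I/(4K).$$

Take the estimators $\tilde\Sigma_0,\tilde\Sigma_1$ from the spectral upper bound in Theorem 3(a). Let $\tilde C$ minimize $\|\tilde\Sigma_1-M\tilde\Sigma_0\|_2$ over $\|M\|_2\le1$. Comparing with $M=C$ gives

$$\|\tilde C-C\|_2\le4K\|(\tilde C-C)\Sigma_0\|_2\le8K\big(\|\tilde\Sigma_0-\Sigma_0\|_2+\|\tilde\Sigma_1-\Sigma_1\|_2\big).$$

Taking expectations completes the proof. ∎
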